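# The Curse of Dimensionality for Locally Private Range Queries Survives Any Constant Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A range query over $d$ attributes asks what fraction of a population lies in a box. Under local differential privacy (LDP), hierarchical decompositions answer such queries well for small $d$, but the population they need grows exponentially with $d$. A natural remedy is to collect data in a few phases, adapting each phase to what is already known.

We prove that no protocol of this kind removes the problem in the worst case. Fix $\epsilon$, an error $\alpha<1/2$ and a number of rounds $r$. Every $r$-round pure $\epsilon$-LDP protocol that answers each box query to error $\alpha$, on every dataset, needs
$$\exp\big(\Omega(d^{1/(2^{r+1}-2)})\big)$$
users. This holds for binary attributes, unbounded computation, and users who speak in every round. A population polynomial in $d$ requires $(1-o(1))\log_2\log d$ rounds. Similar bounds hold for agnostic learning of a box classifier, even when the class labels are public. Interaction does help: at constant error, two rounds need only $(d\log D)^{O(d^{1/3})}$ users over the domain $[D]^d$, while one round needs $\exp(\Omega(\sqrt d))$.

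## 1 Introduction

Most questions about a population combine conditions on several attributes, such as age, income and location. The answer is the fraction of people inside an axis-parallel box. These *range queries* include marginals, distribution functions and the cell counts of a decision tree. Under Local Differential Privacy (LDP), they must be answered from reports that each user randomizes before release.

Cormode, Kulkarni and Srivastava [7] showed how to do this with hierarchical histograms and wavelets. For one attribute with $D$ values, their variance is proportional to $\log^2 D$. For $d$ attributes it becomes $\log^{2d}D$, which is useful only when $d$ is very small. They suggested coarser grids for higher dimensions. They also noted that the best centralized methods would need repeated interaction in the local model, and they left open how to build richer prediction models.

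Can coarse, data-dependent summaries, gathered in a few rounds, make high-dimensional range queries feasible? One round is known to be too weak [11]. That lower bound says nothing about a second round, in which the aggregator can focus on the structure it has found. For two or more rounds and constant error, we know of no published lower bound that is superpolynomial in $d$.

**Our contributions.** We show that the answer is no for worst-case error, for every constant number of rounds. In this summary, $\epsilon$ and the error $\alpha<1/2$ are constants.

- Our main result (Theorem 1) is that $r$ rounds require $\exp(\Omega(d^{1/(2^{r+1}-2)}))$ users, for each fixed $r$. The hard data is binary, so it already lies on the coarsest possible grid. The bound is explicit in $r$, and shows that even quasi-polynomial populations need $(1-o(1))\log_2\log d$ rounds.

- Restricting to queries on $\ell$ attributes does not give a fixed polynomial. For fixed $r$, large $\ell$ and $d\ge4^{r+1}\ell$, the population must be $(d/\ell)^{\Omega(\ell^{1/(2^{r+1}-2)})}$.

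- Some loss in the exponent beyond one round is unavoidable. In Section 5 we give a two-round protocol for all boxes with $(d\log D)^{O(d^{1/3})}$ users.

- The obstacle extends to prediction (Section 6). There are distributions on which one box predicts a public label with 99% accuracy, yet a constant-round protocol needs $\exp(d^{\Omega(1)})$ users to find any classifier with 51% expected accuracy.

Our upper and lower exponents do not match for $r\ge2$, and the lower bound does not cover unlimited interaction.

## 2 Related Work

**Private range queries.** With a trusted aggregator and no limit on computation, $\mathrm{poly}(d,\log D)$ users suffice for all boxes at constant error [4]. In the local model, work following [7] has used low-dimensional grids [22] and adaptively refined hierarchies [10]. In one dimension, the effect of interaction has been studied for quantiles [1] and for distribution functions [17]. If squared error is only *averaged* over a fixed workload, polynomially many users suffice [3]. We ask for accuracy on every query.

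**Marginals and conjunctions.** Thaler, Ullman and Vadhan [21] used Chebyshev polynomials to reduce $\ell$-way marginals to marginals of order $O(\sqrt\ell)$. The closest earlier result to ours is due to Edmonds, Nikolov and Ullman [11], who showed that *one-round* LDP protocols need $(d/\ell)^{\Omega(\sqrt\ell)}$ users. Theorem 1 recovers this when $r=1$.

Releasing conjunctions by adaptive statistical queries is closely tied to learning them agnostically [13]. The known adaptive lower bound [12] is superpolynomial only when the error tends to zero. Diakonikolas, Kane and Ren [9] gave an agnostic learner of complexity $2^{\tilde O(d^{1/3})}$; see also [6]. Our protocol borrows the division into heavy coordinates and light inputs from [9].

**Rounds of interaction.** Separations between round counts are known for purpose-built tasks, namely masked parity [15] and pointer chasing [14]. Dagan and Feldman [8] proved exponential one-round bounds for linear classifiers and asked for multi-round bounds. We share with [14, 15] the idea that each round uncovers a key needed in the next. The difficulty here is that the whole chain of keys must be decoded by a *single box*.

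## 3 Model and Preliminaries

### 3.1 Local Differential Privacy

Write $[D]=\{0,\dots,D-1\}$, where $D=2^h$ and $h\ge1$. Each of $N$ users holds a point $z_i\in[D]^d$. An *$r$-round protocol* may use public randomness. In round $t$, all users simultaneously send messages from a countable set. User $i$ sends $o$ with probability $K_{i,t}(o\mid z_i,\pi_{<t})$, where $\pi_{<t}$ is the transcript of the earlier rounds.

The protocol is *$\epsilon$-LDP* if, for each value of the public randomness, changing one input changes the probability of any transcript by a factor of at most $e^\epsilon$. This includes protocols that use fresh users in each round and protocols that divide a user's budget among rounds.

The probability of a prefix $\pi_{\le t}$ is $\prod_i L_{i,t}(z_i)$, where $L_{i,t}$ is the product of user $i$'s first $t$ kernels. A prefix of a private transcript is private. Hence, for any prefix that can occur,
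$$0<L_{i,t}(z)\le e^\epsilon L_{i,t}(z')\qquad\text{for all }z,z'. \tag{1}$$
The same factorization holds when users keep private coins between rounds, so that case is covered too. Throughout, we set
$$\kappa=e^\epsilon(e^\epsilon-1)^2,$$
and we write $P\phi$ for the mean of a function $\phi$ under a distribution $P$.

### 3.2 Problem Definition

A *box* is a product $B=I_1\times\dots\times I_d$ of intervals. It is *$\ell$-way* if at most $\ell$ of the intervals differ from $[D]$. For any set $A$, let $R(A)$ be the fraction of users whose point lies in $A$.

**Definition 1.** A protocol is *$\alpha$-accurate* for a family of boxes if it yields estimates $\widehat R$ such that, for every dataset and every box $B$ in the family,
$$\Pr\big[|\widehat R(B)-R(B)|\le\alpha\big]\ge 2/3 .$$

Our lower bound needs only this per-query guarantee. Our protocol is accurate on all boxes simultaneously.

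### 3.3 Sharing a Bit Under OR

A bit can be split into shares so that a few shares reveal nothing, while the OR of all shares usually recovers it. This is the dual form of the approximate degree bound for OR [16, 19], and it underlies visual secret sharing [5, 18]. We include a proof to fix the constants.

**Lemma 1.** *Let $k\ge1$ and $m>2k^2$. There are distributions $\mu^0,\mu^1$ on $\{0,1\}^m$ that have the same marginal on every set of at most $k$ coordinates, and satisfy*
$$\mu^1(0^m)=0,\qquad \mu^0(0^m)\ge1-2k^2/m .$$

*Proof.* Let $p$ be a polynomial of degree at most $k$ with $|p|\le1$ on $\{1,\dots,m\}$. Let $A$ be the maximum of $|p|$ on $[0,m]$. Markov's inequality for polynomials gives $|p'|\le2k^2A/m$ on this interval. Every point of the interval is within distance 1 of $\{1,\dots,m\}$, so $A\le1+2k^2A/m$. Thus $|p(0)|\le\Lambda:=(1-2k^2/m)^{-1}$.

By the Hahn–Banach theorem, there are reals $c_1,\dots,c_m$ with $\sum_u|c_u|\le\Lambda$ such that $p(0)=\sum_uc_up(u)$ for all $p$ of degree at most $k$. Split $c=c^+-c^-$ into positive and negative parts. Taking $p=1$ gives $C:=\sum_uc_u^+=1+\sum_uc_u^-$, and $C\le\Lambda$. So $(\delta_0+c^-)/C$ and $c^+/C$ are probability distributions on $\{0,\dots,m\}$ with equal moments up to order $k$.

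Define $\mu^0$ and $\mu^1$ by drawing a Hamming weight from the first and second distribution respectively, and then a uniform string of that weight. The probability of any pattern on at most $k$ coordinates is a polynomial of degree at most $k$ in the weight, so the marginals agree. Finally, $\mu^1(0^m)=0$ and $\mu^0(0^m)=1/C\ge1/\Lambda$. ∎

We call a sample from $\mu^b$ a *sharing of $b$*.

## 4 Range Queries in a Bounded Number of Rounds

For $\alpha\in(0,1/2)$, put $\gamma=1-2\alpha$ and
$$X_r(u)=\sqrt{\gamma/r}\;\,u^{1/(2^{r+1}-2)} .$$

**Theorem 1.** *Let $r\ge1$, $\epsilon>0$, $\alpha\in(0,1/2)$ and $D\ge2$. Consider an $r$-round $\epsilon$-LDP protocol for $N$ users on $[D]^d$.*

*(a) If it is $\alpha$-accurate for all boxes and $X_r(d)\ge30$, then*
$$N\ge\frac{2^{X_r(d)/30}}{32\,r\kappa}.$$

*(b) If it is $\alpha$-accurate for $\ell$-way boxes, where $X_r(\ell)\ge8$ and $d\ge4^{r+1}\ell$, then*
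$$N\ge\frac{(d/\ell)^{X_r(\ell)/(24(r+1))}}{32\,r\kappa}.$$

Since $\kappa\le e^{3\epsilon}$, for fixed $r$ the bound in (a) stays exponential even when $\epsilon$ is a small multiple of $X_r(d)$.

**Corollary 2.** *Fix $\epsilon$ and $\alpha<1/2$. A protocol that is $\alpha$-accurate for all boxes with $N\le2^{(\log d)^{O(1)}}$ users has at least $\log_2\log d-\log_2\log\log d-O(1)$ rounds.*

*Proof.* We may assume $r\le\log_2\log d$. Theorem 1(a) forces $X_r(d)\le(\log d)^{O(1)}$. Taking logarithms gives $2^{r+1}=\Omega(\log d/\log\log d)$. ∎

**Outline.** To defeat one round, it suffices to give each user a sharing of a common bit $b$, stored at secret coordinates. The box "all these coordinates are 0" reveals $b$. However, the shares are biased, so the first round can locate them and a second round can evaluate the box.

We therefore mask each share with a one-time pad. Each pad is itself shared, one level further down a tree, and those shares are masked in turn. A level then looks uniform until the level below it has been located. We arrange the unmasking so that a witness for $b=1$ is a single root-to-leaf path. This is what allows one box to decode the whole tree.

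### 4.1 A Hierarchy of Sharings

Fix integers $H,k\ge1$ and $M>2k^2$. Build a tree with its root at height $H$ and its leaves at height 0. Each node at height $j\ge1$ has two *groups* of children, numbered 0 and 1. Each group contains
$$m_j=M^{2^{H-j}}$$
nodes. Let $V_j$ be the set of nodes at height $j$. The number of leaves is $\lambda=2^HM^{2^H-1}$.

**Encoding a bit $b$.** Each node $v$ receives a *value* $y_v$, a *pad* $s_v$ and a *stored bit* $w_v$, as follows.

1. Independently for each internal node $v$, draw a uniform bit $s_v$. Given $s_v$, fill the two groups independently: the values of the children in group $g$ are a sharing of $g\oplus s_v$. The pad of $v$ and the values of its children form the *block* of $v$.
2. The root has value $b$. Each leaf has pad 0.
3. Every node stores $w_v=y_v\oplus s_v$.

The blocks are mutually independent, and their law does not depend on $b$. At an internal node, group $w_v$ holds a sharing of $y_v$. At a leaf, $w_v=y_v$.

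**Decoding.** Call the root *live*, and call the children in group $w_v$ of a live node $v$ *live*. Let $F(w)=1$ if some live leaf stores 1, and $F(w)=0$ otherwise.

**Lemma 2.** *If $b=1$, then $F(w)=1$ always. If $b=0$, then $\Pr[F(w)=1]\le2k^2H/M$.*

*Proof.* A sharing of 1 is never all zero. So a live internal node of value 1 has a live child of value 1, and the first claim follows.

Let $b=0$. Consider the subtree $T$ obtained from the root by always following group $s_v$, which holds a sharing of 0. It has $\prod_{i>j}m_i=m_j/M$ nodes at height $j$. Say that an internal node $v$ *fails* if its group $s_v$ contains a value 1.

Whether $v$ belongs to $T$ depends only on the blocks of its proper ancestors, so it is independent of whether $v$ fails. By Lemma 1, the expected number of failing nodes in $T$ is at most
$$\sum_{j=1}^H\frac{m_j}{M}\cdot\frac{2k^2}{m_j}=\frac{2k^2H}{M}.$$
If none fails, every node of $T$ has $y_v=0$ and so $w_v=s_v$. Then $T$ is exactly the set of live nodes, and all its leaves store 0. ∎

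This union bound is why the fan-out is squared at each level. A similar cost appears when collapsing rounds of Arthur–Merlin games [2].

Write $w_{<j}$, $w_{\le j}$ and $w_{>j}$ for the stored bits at the indicated heights. The next lemma says that a few bits of one level reveal nothing about the levels above, even when all lower levels are known.

**Lemma 3.** *Let $0\le j<H$. The law of $w_{\le j}$ does not depend on $b$. For each $b$ and each $S\subseteq V_j$ with $|S|\le k$, the vector $w_{>j}$ is uniform and independent of $(w_{<j},w_S)$.*

*Proof.* The vector $w_{\le j}$ is a function of the blocks at heights at most $j+1$, and this function does not involve $b$. This proves the first claim.

For uniformity, expose the levels from the root down to height $j+1$. The pads at a level are uniform and independent of all higher blocks. Those higher blocks, with $b$, determine the values at this level and all higher stored bits. So each level of stored bits is uniform given the levels above it.

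For independence, note that $(w_{<j},w_S)$ is a function of $y_S$ and the blocks at heights at most $j$. On the other hand, $w_{>j}$ is a function of $b$, the pads at height $j+1$, and the blocks above height $j+1$. Since blocks are independent, it remains to show that $y_S$ is independent of the pads at height $j+1$.

Given these pads, the groups at height $j$ are independent sharings. The set $S$ meets each group in at most $k$ nodes. By Lemma 1, the conditional law of $y_S$ is the same for all values of the pads. ∎

### 4.2 From the Hierarchy to a Range Query

**Hiding the stored bits.** Fix $n\ge2$. Each node $v$ has a *key* $a_v=(p_v,\sigma_v)\in[n]\times\{0,1\}$. The keys are uniform, independent, and common to all users.

A user's *record* $x$ has an array $x_v\in\{0,1\}^n$ for each node. To generate it, encode $b$ afresh, set
$$x_v[p_v]=w_v\oplus\sigma_v ,$$
and fill all other entries with independent uniform bits. Let $P^b_a$ be the law of the record.

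For $0\le j<H$, define a reference law $Q_{j,a}$ in the same way, but first replace $w_{>j}$ by fresh uniform bits. By Lemma 3, $Q_{j,a}$ does not depend on $b$. Its arrays above height $j$ are uniform and independent of the rest, so it depends only on the keys at heights at most $j$.

**Input transformation.** Create one binary attribute for each leaf and each way of choosing a pair (position, bit) at the $H+1$ nodes on its path to the root. The attribute equals 1 when each of these $H+1$ arrays has the chosen bit at the chosen position. This defines a map $x\mapsto z(x)$, which does not depend on the keys, into
$$d_0=\lambda\,(2n)^{H+1} \tag{2}$$
binary attributes. If $d>d_0$, set the remaining attributes to 0. We identify a function of $z$ with the corresponding function of $x$.

The event that a given leaf is live and stores 1 prescribes $w_v$ at each node on its path. For given keys, this event is therefore the indicator computed by one attribute. Let $B_a$ be the $\lambda$-way box that requires these $\lambda$ attributes to be 0. Then $z(x)\in B_a$ exactly when $F(w)=0$, and Lemma 2 gives
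$$P^1_a(B_a)=0,\qquad P^0_a(B_a)\ge1-2k^2H/M. \tag{3}$$

### 4.3 One Unknown Level Hides All Levels Above It

The next lemma applies the Fourier calculation of Sherstov's pattern matrix method [20] to a single level. The test function may depend arbitrarily on the keys of all other levels.

**Lemma 4.** *Fix $0\le j<H$, a bit $b$, and all keys outside $V_j$. Let $\phi$ be a function of the record with values in an interval of length $\Delta$. Averaging over the keys in $V_j$,*
$$\mathbb E\,\big(P^b_a\phi-Q_{j,a}\phi\big)^2\le\Delta^2n^{-(k+1)} .$$

*Proof.* Subtracting a constant, assume $|\phi|\le\Delta/2$. Split the record as $x=(u,x')$, where $u$ consists of the arrays at height $j$. Let $\chi_T$ denote the $\pm1$ parity of the coordinates in $T$, and expand
$$\phi(u,x')=\sum_{T\subseteq V_j\times[n]}\widehat\phi_{x'}(T)\,\chi_T(u).$$
By Parseval's identity, $\sum_T\widehat\phi_{x'}(T)^2\le\Delta^2/4$ for every $x'$.

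For $S\subseteq V_j$, let $T(S,p)=\{(v,p_v):v\in S\}$. Average over the filler bits in $u$. The character $\chi_{T(S,p)}(u)$ equals $\chi_S(w)\chi_S(\sigma)$, and every character not of this form averages to zero.

Let $\mathbb E_P$ and $\mathbb E_Q$ denote expectation over $(w_{V_j},x')$ in the two experiments. Neither law involves the keys in $V_j$. Then
$$P^b_a\phi-Q_{j,a}\phi=\sum_{S\subseteq V_j}\chi_S(\sigma)\,\beta_S(p),\qquad 
\beta_S(p)=(\mathbb E_P-\mathbb E_Q)\Big[\chi_S(w)\,\widehat\phi_{x'}(T(S,p))\Big].$$

If $|S|\le k$, Lemma 3 shows that $(w_S,x')$ has the same law in both experiments, so $\beta_S(p)=0$. For the other sets,
$$\beta_S(p)^2\le2(\mathbb E_P+\mathbb E_Q)\big[\widehat\phi_{x'}(T(S,p))^2\big].$$

The characters $\chi_S(\sigma)$ are orthonormal, so the mean square we want is $\sum_{|S|>k}\mathbb E_p\,\beta_S(p)^2$. A given $T$ can equal $T(S,p)$ for at most one $S$, and does so with probability at most $n^{-|T|}$. The mean square is therefore at most
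$$2n^{-(k+1)}(\mathbb E_P+\mathbb E_Q)\Big[\sum_T\widehat\phi_{x'}(T)^2\Big]\le\Delta^2n^{-(k+1)}. \qquad∎$$

### 4.4 Each Round Uncovers at Most One Level

Fix an $r$-round $\epsilon$-LDP protocol with $r\le H$, and bits $b_1,\dots,b_N$. In the *real experiment*, we draw the keys, give user $i$ an independent record from $P_a^{b_i}$, and run the protocol.

**Lemma 5.** *There is an ideal experiment with uniform keys in which the transcript is generated from the keys at heights below $r$ only, without using $b_1,\dots,b_N$. The joint laws of the keys, public randomness and transcript in the two experiments have total variation distance at most*
$$\sqrt{Nr\kappa\,n^{-(k+1)}/2}.$$

*Proof.* Condition on the public randomness. Consider round $t$, a possible history $\pi_{<t}$, and a user $i$. Define
$$f(z)=\frac{L_{i,t-1}(z)}{\min_{z'}L_{i,t-1}(z')},\qquad g_o(z)=f(z)\,K_{i,t}(o\mid z,\pi_{<t}),\qquad \nu_o=\min_zg_o(z),$$
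with $L_{i,0}=1$. Discard messages $o$ for which $g_o$ is identically zero. We have $\sum_og_o=f$, and by (1),
$$1\le f\le e^\epsilon,\qquad 0<\nu_o\le g_o\le e^\epsilon\nu_o,\qquad\sum_o\nu_o\le1. \tag{4}$$

Abbreviate $P=P_a^{b_i}$ and $Q=Q_{t-1,a}$. In the real experiment, the probability of a history is a product over users. So, given the keys and the history, the records remain independent, and user $i$'s record has law $P$ reweighted by $f$. The messages of round $t$ are thus independent, and user $i$ sends $o$ with probability
$$p(o)=Pg_o/Pf .$$

Define the ideal experiment by drawing these messages independently with probabilities
$$q(o)=Qg_o/Qf .$$
This rule uses no $b_i$, and in round $t$ it uses only keys at heights at most $t-1$. In particular, in the ideal experiment *the keys in $V_{t-1}$ are uniform given $\pi_{<t}$ and all other keys*.

Write $\delta\phi=Q\phi-P\phi$. Then $q(o)-p(o)=(\delta g_o-p(o)\,\delta f)/Qf$, and $\sum_o\delta g_o=\delta f$. Bounding relative entropy by chi-squared divergence gives
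$$\mathrm{KL}(q\,\|\,p)\le\sum_o\frac{(q(o)-p(o))^2}{p(o)}
=\frac1{(Qf)^2}\Big(\sum_o\frac{(\delta g_o)^2}{p(o)}-(\delta f)^2\Big)
\le e^\epsilon\sum_o\frac{(\delta g_o)^2}{\nu_o}.$$
The last step uses $Qf\ge1$ and $p(o)\ge e^{-\epsilon}\nu_o$, both from (4).

Now take expectations in the ideal experiment. Given the history and the keys outside $V_{t-1}$, each $g_o$ is a fixed function with values in an interval of length $(e^\epsilon-1)\nu_o$. Lemma 4 with $j=t-1$ gives
$$\mathbb E\,\mathrm{KL}(q\,\|\,p)\le e^\epsilon(e^\epsilon-1)^2n^{-(k+1)}\sum_o\nu_o\le\kappa\,n^{-(k+1)} .$$

The keys and public randomness have the same law in both experiments. By the chain rule over rounds and users, the relative entropy of the ideal experiment from the real one is at most $Nr\kappa n^{-(k+1)}$. Pinsker's inequality completes the proof. ∎

### 4.5 Proof of Theorem 1

Let $k\ge1$ and $n\ge2$, to be chosen below. Take $H=r$ and
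$$M=\lceil24rk^2/\gamma\rceil\le25rk^2/\gamma .$$
Suppose that $d\ge d_0$ and that the protocol is $\alpha$-accurate for $\lambda$-way boxes. Give all users the same bit $b$, and consider the event $\mathcal E=\{\widehat R(B_a)\le\alpha\}$.

If $b=1$, then $R(B_a)=0$ by (3), so $\Pr[\mathcal E]\ge2/3$.

If $b=0$, then $\mathbb E[1-R(B_a)]\le\gamma/12$ by (3). Markov's inequality gives $\Pr[R(B_a)\le2\alpha]\le1/12$, so $\Pr[\mathcal E]\le1/12+1/3$.

The two real experiments are therefore at distance at least $1/4$. By Lemma 5, both are close to the same ideal experiment. Hence $1/4\le2\sqrt{Nr\kappa n^{-(k+1)}/2}$, that is,
$$N\ge\frac{n^{k+1}}{32\,r\kappa}. \tag{5}$$

For (a), take $n=2$ and $k=\lfloor X_r(d)/30\rfloor$. Then $M\le d^{1/(2^r-1)}/36$. Since $3r+2\le5(2^r-1)$, equation (2) gives
$$d_0=2^{3r+2}M^{2^r-1}\le(32M)^{2^r-1}\le d. \tag{6}$$
Now (5) gives the claim.

For (b), take $k=\lfloor X_r(\ell)/8\rfloor$ and $n=\lfloor\xi/2\rfloor$, where $\xi=(d/\ell)^{1/(r+1)}\ge4$. Then $2M\le\ell^{1/(2^r-1)}$, so $\lambda\le(2M)^{2^r-1}\le\ell$ and $d_0\le\ell\,\xi^{r+1}=d$. Since $\lfloor\xi/2\rfloor\ge\xi^{1/3}$ for $\xi\ge4$, the claim again follows from (5). ∎

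## 5 A Two-Round Protocol

We next show that the one-round exponent $1/2$ does not persist when a second round is allowed.

**Theorem 3.** *Let $0<\epsilon\le1$ and $0<\alpha<1/2$. There is a two-round $\epsilon$-LDP protocol that, with probability at least $4/5$, answers all box queries on $[D]^d$ to error $\alpha$, provided that*
$$N\ge\epsilon^{-2}\Big(\frac{d\log_2D}{\alpha}\Big)^{c\,(d/\alpha)^{1/3}\log_2(1/\alpha)}$$
*for an absolute constant $c$.*

The first round uses the hierarchical histograms of [7], restricted to a few attributes at a time.

**Lemma 6.** *For $\epsilon,\tau\in(0,1]$, one round with $(2dh)^{O(k)}/(\epsilon\tau)^2$ or more users estimates all $k$-way boxes to error $\tau$, with probability at least $9/10$.*

*Proof.* Level $j\in\{0,\dots,h\}$ divides an axis into $2^j$ dyadic intervals. Choosing a level for each axis, with at most $k$ levels nonzero, defines a grid. There are $L\le(dh+1)^k$ such grids. An interval splits into dyadic intervals with at most two per level. So a $k$-way box $B$ is a disjoint union of grid cells, with at most $2^k$ from each grid.

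*Perturbation:* Each user picks a uniform grid and an independent uniform sign $\zeta(A)$ for each of its cells $A$. She reports these choices together with a bit $o\in\{\pm1\}$. This bit is the sign of her own cell, flipped with probability $1/(1+e^\epsilon)$.

*Aggregation:* Her contribution to $B$ is $L\frac{e^\epsilon+1}{e^\epsilon-1}\,o\sum_A\zeta(A)$, summed over the cells of $B$'s decomposition that lie in her grid. Its mean is the indicator that her point lies in $B$, and its magnitude is $O(2^kL/\epsilon)$. Average over users, and apply Hoeffding's inequality with a union bound over the at most $(dD^2)^k$ boxes. ∎

We also need the standard Chebyshev approximation, as used in [21].

**Lemma 7.** *For $s\ge2$ and $\alpha<1/2$, there is a polynomial $q(u)=\sum_{j\le g}c_j\binom uj$ of degree $g=O(\sqrt s\log(1/\alpha))$ such that $q(0)=1$, $|q(u)|\le\alpha/4$ for $u=1,\dots,s$, and $|c_j|\le2^j$.*

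*Proof.* Let $T_g$ be the Chebyshev polynomial and take $q(u)=T_g\big(\frac{s-u}{s-1}\big)/T_g\big(\frac s{s-1}\big)$. The numerator is at most 1 in magnitude on $[1,s]$, and the denominator is at least $\frac12(1+\sqrt{2/s})^g$. This gives the stated degree. If that degree exceeds $s$, use $\prod_{j=1}^s(1-u/j)$ and $g=s$ instead. In either case $|q|\le1$ on $\{0,\dots,g\}$. The coefficient $c_j$ is the $j$th forward difference of $q$ at 0, so $|c_j|\le2^j$. ∎

*Proof of Theorem 3.* Set $k=\lceil(d/\alpha)^{1/3}\rceil$, $s=\lceil24d/(k\alpha)\rceil$ and $\theta=\alpha/(16d)$. Let $q$ and $g$ be as in Lemma 7. Each round uses privacy budget $\epsilon/2$.

**First round.** Apply Lemma 6 with $\tau=\min(1/k,\theta/2)$. We analyze the case in which all its estimates are accurate.

**Coarsening.** Scan each axis from left to right. From the current position $a$, find the first $b$ for which $[a,b]$ has estimated mass above $\theta$. Create the cells $[a,b-1]$ (if nonempty) and $\{b\}$, and continue from $b+1$. If there is no such $b$, the remainder of the axis is the last cell.

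Each completed step consumes true mass above $\theta/2$, so each axis has $O(d/\alpha)$ cells. Each cell that is not a singleton has mass at most $2\theta$. Shrinking a query to the largest cell-aligned box inside it therefore loses mass at most $2d\cdot2\theta=\alpha/4$. If the shrunken box is empty, we answer 0.

A *cut* is the set of points to the left, or to the right, of a cell boundary on one axis. There are $O(d^2/\alpha)$ cuts. They fall into $2d$ *types* by axis and side, and cuts of the same type are nested. A cell-aligned box $B$ is the complement of the union of a set $\mathcal C_B$ of cuts, at most one of each type.

**Filters.** For a set $S$ of fewer than $k$ cuts, let $A_S$ be the complement of their union. For any cut $C$, the set $A_S\cap C$ is a $k$-way box or is empty. Call $C$ *light for $S$* if the estimate of $R(A_S\cap C)$ is at most $2/k$. Light cuts have $R(A_S\cap C)\le3/k$, and the other cuts have $R(A_S\cap C)>1/k$.

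Let $u_S(z)$ be the number of types in which some light cut contains $z$, and define
$$G_S=\{z\in A_S:u_S(z)\le s\}.$$
The light cuts of one type are nested, so their union is itself a light cut or is empty. The average of $\mathbf 1_{A_S}u_S$ over users is thus at most $6d/k$. By Markov's inequality,
$$R(A_S\setminus G_S)\le\alpha/4. \tag{7}$$

**Second round.** Estimate $R(G_S\cap\bigcap_{C\in U}C)$ for every $S$ as above and every set $U$ of at most $g$ cuts. There are $J=(d/\alpha)^{O(k+g)}$ such sets. Each user picks one uniformly and reports her membership by randomized response. By Hoeffding's inequality, $O(J^2\log(2J)/(\epsilon\tau')^2)$ users suffice to estimate all of them to error
$$\tau'=\frac{\alpha}{4(4d+1)^g}$$
with probability at least $9/10$.

**Answering a query.** Given a cell-aligned box $B$, start with $S=\emptyset$. While some cut in $\mathcal C_B$ is not light for $S$, add it to $S$. Each addition reduces $R(A_S)$ by more than $1/k$, so the process stops with $|S|<k$. At that point $B\subseteq A_S$ and every cut of $\mathcal C_B$ is light for $S$.

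Let $v(z)$ count the cuts of $\mathcal C_B$ that contain $z$. Then $z\in B$ exactly when $v(z)=0$, and $v(z)\le u_S(z)\le s$ on $G_S$. By (7) and Lemma 7, $R(B)$ is within $\alpha/2$ of
$$\frac1N\sum_{i=1}^N\mathbf 1_{G_S}(z_i)\,q(v(z_i))=\sum_{U\subseteq\mathcal C_B,\ |U|\le g}c_{|U|}\;R\Big(G_S\cap\bigcap_{C\in U}C\Big).$$
We output the right-hand side with the second-round estimates substituted. The coefficients have total magnitude at most $\sum_{j\le g}(4d)^j\le(4d+1)^g$, so this adds error at most $\alpha/4$.

Including the coarsening, the total error is at most $\alpha$. Since $k+g=O((d/\alpha)^{1/3}\log(1/\alpha))$, the stated population suffices for both rounds. ∎

**Key difference from the one-round case.** Without filters, the polynomial must handle points that violate all $d$ conditions. Lemmas 6 and 7 with $s=d$ then give a one-round protocol with $(d\log D)^{O(\sqrt d)}$ users at constant $\alpha$ and $\epsilon$. This matches Theorem 1 for $r=1$, up to logarithmic factors in the exponent. With two rounds, the first round identifies regions in which only $O(d^{2/3})$ conditions can be violated.

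## 6 Consequences for Prediction Models

The final section of [7] considers predicting a public class from private attributes. We show that this is hard in a few rounds even when one box is an excellent predictor.

Here each user holds an independent sample from a distribution on $\{0,1\}^d\times\{0,1\}$. The aggregator sees all labels in advance, and the protocol must be $\epsilon$-LDP only in the attributes. It may output any classifier.

We also treat *statistical query* (SQ) algorithms. These ask for means of $[-1,1]$-valued functions of a labeled example, and receive answers with arbitrary error up to a tolerance $\tau$. An $r$-round SQ algorithm submits its queries in $r$ batches.

**Theorem 4.** *Let $r\ge1$ and $\eta\in(0,1]$, and suppose that $Y:=\sqrt{\eta/(r+1)}\;d^{1/(2^{r+2}-2)}\ge10$. For every $r$-round learner there is a distribution on which the indicator of some box has classification error at most $\eta$, while the learner's expected error is at least*

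*(a) $\frac12-\big(1+\sqrt{Nr\kappa}\big)2^{-Y/20}$, if it is an $\epsilon$-LDP protocol with $N$ users and public labels;*

*(b) $\frac12-2^{-Y/20}-4q\tau^{-2}\,2^{-Y/10}$, for some valid oracle, if it is an SQ algorithm with $q$ queries of tolerance $\tau$.*

*Proof.* Use a tree with one more level: $H=r+1$, $n=2$, $k=\lfloor Y/10\rfloor$ and $M=\lceil2k^2H/\eta\rceil$. Then $M\le3k^2H/\eta\le d^{1/(2^H-1)}/32$, so $d_0\le d$ as in (6).

An example consists of a record from $P_a^b$ with label $1-b$, for a uniform bit $b$. By (3), the box $B_a$ has error at most $\eta$. A classifier $\psi$ has error
$$\tfrac12+\tfrac12\big(P^1_a\psi-P^0_a\psi\big).$$
Suppose that $\psi$ is generated without using the keys in $V_r$. By Lemma 4 with $j=r$, each $P_a^b\psi$ differs from $Q_{r,a}\psi$ by at most $2^{-(k+1)/2}$ in expectation. So the expected error of $\psi$ is at least $\frac12-2^{-Y/20}$.

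For (a), condition on the labels, which fixes the protocol and the bits $b_i$. In the ideal experiment of Lemma 5, the output does not use the keys in $V_r$. Passing to the real experiment changes the expected error by at most $\sqrt{Nr\kappa}\,2^{-Y/20}$.

For (b), consider an ideal run that answers each query $\phi(z,b)$ of round $t$ with $\frac12\sum_bQ_{t-1,a}\phi(\cdot,b)$. In this run, the queries of round $t$ do not use the keys in $V_{t-1}$, and the output does not use the keys in $V_r$. By Lemma 4 with $\Delta=2$, convexity and Markov's inequality, each answer misses the tolerance with probability at most $4\tau^{-2}2^{-(k+1)}$. Let the actual oracle return the ideal answer when it is valid, and the true mean otherwise. The two runs then differ with probability at most $4q\tau^{-2}2^{-Y/10}$.

Both bounds hold on average over the keys, and hence for some fixed choice of keys. ∎

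A box over binary attributes is a conjunction. So part (b) gives an $\exp(d^{\Omega(1)})$ lower bound on $q/\tau^2$ for distribution-free agnostic learning of conjunctions, at constant excess error, in any constant number of SQ rounds.

## 7 Concluding Remarks

For worst-case range queries, no choice of grid, transform or post-processing gives a constant-round LDP protocol whose population is polynomial in the dimension. Methods that run in a few phases must rely on something further, such as assumptions on the data, a restricted workload, or an average-case error measure.

**The exponent for $r$ rounds.** For two rounds and binary attributes, the logarithm of the optimal population lies between $\Omega(d^{1/6})$ and $O(d^{1/3}\log d)$. In general our exponent roughly halves with each round, because of the union bound in Lemma 2. We do not know whether the true exponent tends to zero.

**Unlimited interaction.** It remains open whether polynomially many users suffice at constant error when rounds are unrestricted. By Corollary 2, any such protocol needs at least $(1-o(1))\log_2\log d$ rounds.

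## References

[1] A. Aamand, F. Boninsegna, A. Gentle, J. Imola, R. Pagh. Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990, 2025.

[2] L. Babai, S. Moran. Arthur–Merlin games: a randomized proof system, and a hierarchy of complexity classes. *JCSS*, 1988.

[3] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.

[4] A. Blum, K. Ligett, A. Roth. A learning theory approach to non-interactive database privacy. *STOC*, 2008.

[5] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[6] X. Chen, S. Patel, R. Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. Preprint, 2025.

[7] G. Cormode, T. Kulkarni, D. Srivastava. Answering range queries under local differential privacy. arXiv:1812.10942, 2018.

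[8] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

[9] I. Diakonikolas, D. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

[10] L. Du et al. AHEAD: adaptive hierarchical decomposition for range query under local differential privacy. *CCS*, 2021.

[11] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[12] V. Feldman. A complete characterization of statistical query learning with applications to evolvability. *FOCS*, 2009.

[13] A. Gupta, M. Hardt, A. Roth, J. Ullman. Privately releasing conjunctions and the statistical query barrier. *STOC*, 2011.

[14] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.

[15] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

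[16] N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

[17] Y. Liu, X. Chang, Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.

[18] M. Naor, A. Shamir. Visual cryptography. *EUROCRYPT*, 1994.

[19] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

[20] A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.

[21] J. Thaler, J. Ullman, S. Vadhan. Faster algorithms for privately releasing marginals. *ICALP*, 2012.

[22] J. Yang, T. Wang, N. Li, X. Cheng, S. Su. Answering multi-dimensional range queries under local differential privacy. *PVLDB*, 2020.
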